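# Sharp tail bounds for closing random walks with fixed edgelengths in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a walk in $\mathbb R^d$, $d\ge2$, with $n\ge3$ steps of prescribed lengths and independent uniform directions. Cantarella, Chapman, Reiter and Shonkwiler closed such walks using the geometric median of the step directions. They bounded the tails of this median, and of the distance to closure, in a restricted range of deviations. We prove that for all edgelengths and all deviations, the tail of the suitably scaled norm of the median is at most $C^d$ times the Nakagami tail arising in the equilateral limit, where $C$ is an absolute constant. We prove the same for the scaled chordal distance to closure, provided that closed polygons with the given edgelengths exist. In neither bound can the Nakagami tail be replaced by one that decays faster, or $C^d$ by a subexponential factor. We also give bounds with explicit constants. One of them proves those authors' conjecture that their chordal estimate holds for all deviations, for edgelengths that are at most $1$ and admit a closed polygon.

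## 1. Introduction

Open and closed random walks with fixed edgelengths are the basic models of linear and ring polymers. One way to compare the two models is to ask how far the edges of an open walk must be turned before it closes. In this paper we find the optimal uniform tail bound for this distance, and for the geometric median that controls it, up to a factor depending only on the dimension.

We use the notation of Cantarella, Chapman, Reiter and Shonkwiler [3]. Throughout, $d\ge2$, $n\ge3$, the edgelengths $w_1,\dots,w_n$ are positive, and the directions $\hat x_1,\dots,\hat x_n$ of the walk $\mathbf x$ are independent and uniform on $S^{d-1}$. Put
$$\omega_i=\frac{w_i}{\sum_j w_j},\qquad \Omega=\max_i\omega_i,\qquad w_{\max}=\max_i w_i,\qquad N=\frac1{\sum_i\omega_i^2}.$$
The number $N\in[1,n]$ is the effective number of edges, and $N=n$ for equilateral walks.

The *geometric median* $\vec\mu$ minimizes the convex function $\operatorname{Ad}(\vec p)=\sum\omega_i\|\hat x_i-\vec p\|$. Almost surely the $\hat x_i$ are distinct, hence not collinear, and $\vec\mu$ is unique. It lies in their convex hull, so $\|\vec\mu\|\le1$. The space $\operatorname{Pol}(n,d,w)$ of closed polygons consists of the directions $\hat y_i$ with $\sum\omega_i\hat y_i=\vec0$. It is nonempty exactly when $\Omega\le1/2$, and in that case the *chordal distance to closure* is
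$$D=\min_{\mathbf y\in\operatorname{Pol}(n,d,w)}\Big(\sum w_i^2\|\hat x_i-\hat y_i\|^2\Big)^{1/2}.$$

In this notation, the main theorem of [3] reads as follows.

**Theorem 1** ([3, Theorem 18]). *Let $c_d=\frac{d-1}{d}-\frac3{20}$. If $0<c_dt<\frac1{200}$, then*
$$\mathcal P(\|\vec\mu\|\ge t)\le 2d\exp\left(-\frac{3c_d^2Nt^2}{6+2c_dNt\,\Omega\sqrt d}\right).$$

A bound for $D$ is deduced from it in [3, Corollary 19]. For unit edges in $\mathbb R^3$ this bound is $\mathcal P(D\ge t)\le6e^{-t^2/4}$, but the restriction on $t$ makes it vacuous until $n$ exceeds half a million. Conjecture 20 of [3] asserts that the restriction can be removed.

The exponents also fall short of the limit laws. Let $\chi_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$; its multiples have Nakagami distributions. For unit edges and $n\to\infty$, Propositions 9 and 10 of [3], which build on work of Niemiro [12], give
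$$\sqrt n\,\|\vec\mu\|\to\frac{\sqrt d}{d-1}\,\chi_d\qquad\text{and}\qquad D\to\frac{\chi_d}{\sqrt{d-1}}\qquad\text{in distribution.}\tag{1}$$

Our first main result, Theorem 9, turns the first limit into an inequality for every $n$, all edgelengths and every $t>0$:
$$\mathcal P(\|\vec\mu\|\ge t)\le C^d\,\mathcal P\Big(\tfrac{\sqrt d}{d-1}\,\chi_d\ge t\sqrt N\Big).$$
Here and below, $C$ is an absolute constant whose value may change from line to line. Besides removing the restriction on $t$, this multiplies the exponent of Theorem 1 by more than $d$ and eliminates the term involving $\Omega$. The theorem also has an explicit version, which for equilateral walks in $\mathbb R^3$ and $0<t<1$ is
$$\mathcal P(\|\vec\mu\|\ge t)\le\Big(1+\frac{8nt^2}{(1-t)^2}\Big)e^{-2nt^2/3}.$$

Our second main result, Theorem 12, does the same for the second limit in (1) whenever $\Omega\le1/2$. Its explicit companion is Theorem 14, which for unit edges in $\mathbb R^3$ gives $\mathcal P(D\ge\sqrt3+s)\le e^{-s^2}$ for every $n\ge3$ and $s\ge0$. Conjecture 20 of [3] follows, under the normalization $w_{\max}\le1$ (Corollary 15).

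For the linear statistic $\sum w_i\hat x_i$, a Gaussian tail comparison was proved by Nayar and Tkocz [11] and by Pinelis [13]. For the geometric median, Minsker and Strawn [9] proved dimension-free deviation bounds for equally weighted samples from general classes of distributions. Those bounds do not identify the sharp constant in the exponent. Cantarella and Schumacher [4, 5] developed a different closure, due to Kapovich and Millson [7], into numerical and sampling algorithms. We use that closure in Section 4.3.

The proof of Theorem 1 expands $\operatorname{Ad}$ about the origin, which confines it to a small ball. We instead work with the radial derivative of $\operatorname{Ad}$ on the sphere of radius $t$. The main observation is that each term of this derivative is an average of coordinates of Möbius transformations. Beckner's conformally invariant Moser–Trudinger–Onofri inequality [1] then bounds its Laplace transform with the right constant at every radius. Inequalities of Moser–Trudinger type have been used for sub-Gaussian estimates before, for instance by Berman [2] for Coulomb gases.

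## 2. Möbius transformations and the radial derivative

Fix a unit vector $\hat u$ and let $U=\langle\hat x,\hat u\rangle$, with $\hat x$ uniform on $S^{d-1}$. Then $\mathcal EU^2=\frac1d$ and $\mathcal EU^4=\frac3{d(d+2)}$. We identify a function $f$ on $[-1,1]$ with the function $f(U)$ on the sphere. For $0\le t<1$ define
$$\phi_t(s)=\frac{s-t}{\sqrt{1-2ts+t^2}},\qquad X_t(\hat u)=\sum\omega_i\,\phi_t(\langle\hat x_i,\hat u\rangle)=-\frac{d}{dt}\operatorname{Ad}(t\hat u).$$
Differentiation gives $\phi_t''(s)=t(2-t^2-ts)(1-2ts+t^2)^{-5/2}$. Thus on $[-1,1]$,
$$\phi_t''\ge0,\qquad\phi_t(\pm1)=\pm1,\qquad\phi_t'(\pm1)=(1\mp t)^{-2},\qquad\phi_t'\ge\tfrac14,\qquad|\phi_t|\le1.\tag{2}$$

For $|b|<1$, let
$$h_b(s)=\frac{s-b}{1-bs}=-b+\frac{(1-b^2)s}{1-bs},\qquad J_b(s)=\Big(\frac{\sqrt{1-b^2}}{1-bs}\Big)^{d-1}.$$
Note that $h_a\circ h_b=h_{(a+b)/(1+ab)}$. In the Klein model of hyperbolic space, the translation taking $b\hat u$ to $\vec 0$ is
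$$g_b(\vec z)=h_b(s)\,\hat u+\frac{\sqrt{1-b^2}}{1-bs}(\vec z-s\hat u),\qquad s=\langle\vec z,\hat u\rangle.\tag{3}$$
It acts on $S^{d-1}$ as a Möbius transformation with Jacobian $J_b(U)$.

For smooth functions $f,g$ on $S^{d-1}$ with spherical harmonic components $f_k,g_k$ of degree $k$, set
$$Q(f,g)=\sum_{k\ge1}\frac{\Gamma(d-1+k)}{\Gamma(d)\Gamma(k)}\,\mathcal E[f_kg_k],\qquad Q(f)=Q(f,f).$$
Each coefficient is at least $1$, so $Q(f)\ge\operatorname{Var}f$.

**Theorem 2** (Beckner [1]). *Every smooth real function $f$ on $S^{d-1}$ satisfies*
$$\log\mathcal Ee^{f}\le\mathcal Ef+\tfrac12Q(f).$$
*Equality holds for $f=\log J_b$, $|b|<1$.*

For $d=2$ this is the Lebedev–Milin inequality, and for $d=3$ it is Onofri's inequality. We will need the following instance of the conformal invariance of $Q$.

**Lemma 3.** *For $|a|,|b|<1$,*
$$Q(h_b\circ h_a,h_a)=\mathcal E[Uh_b(U)]\le\frac1d\Big(1-\frac{d-1}{d+2}\,b^2\Big).$$

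*Proof.* Since $\log J_a$ gives equality in Theorem 2, the first variation in any smooth direction $f$ vanishes. That is, $Q(f,\log J_a)=\mathcal E[fJ_a]-\mathcal Ef$. Differentiate in $a$, using $\partial_a\log J_a=\frac{d-1}{1-a^2}h_a$, to get $Q(f,h_a)=\mathcal E[fh_aJ_a]$. Taking $f=h_b\circ h_a$ and changing variables by $g_a$ proves the equality. By the symmetry of $U$,
$$\mathcal E[Uh_b(U)]=\mathcal E\,\frac{(1-b^2)U^2}{1-b^2U^2}\le\mathcal E\big[U^2\big(1-b^2(1-U^2)\big)\big].$$
The values of $\mathcal EU^2$ and $\mathcal EU^4$ give the stated bound. ∎

**Lemma 4.** *Let $0\le t<1$, and let $\nu_t$ be the measure on $[-t,t]$ defined by*
$$\int F\,d\nu_t=\frac1\pi\int_0^\pi F(t\cos\gamma)\,\frac{\sqrt{1-t^2}}{1-t^2\cos^2\gamma}\,d\gamma.$$
*Then $\nu_t$ is a probability measure, and $\phi_t=\int h_\alpha\circ h_t\,d\nu_t(\alpha)$.*

*Proof.* Use the second expression for $h_\alpha$. The term $-\alpha$ integrates to zero, so for $|y|\le1$,
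$$\int h_\alpha(y)\,d\nu_t(\alpha)=\frac{\sqrt{1-t^2}}\pi\int_0^\pi\frac{y\,d\gamma}{1-ty\cos\gamma}=\frac{y\sqrt{1-t^2}}{\sqrt{1-t^2y^2}}.$$
At $y=1$ this says that $\nu_t$ has mass one. At $y=h_t(s)$ the right side equals $\phi_t(s)$, because $(1-ts)^2-t^2(s-t)^2=(1-t^2)(1-2ts+t^2)$. ∎

We can now estimate both terms on the right side of Theorem 2. Put
$$\theta=\frac{\max(d-3,0)}d,\qquad m(t)=\frac{d-1}d\,\frac t{\sqrt{1+\theta t^2}},\qquad v(t)=\frac{1-t^4/40}{d\,(1+\theta t^2)}.$$
On $[0,1]$ the function $m$ is increasing, with $t/3\le m(t)\le t$. Moreover,
$$\frac{m(t)^2}{v(t)}=\frac{(d-1)^2}{d}\cdot\frac{t^2}{1-t^4/40}.\tag{4}$$

**Proposition 5.** *For $0\le t<1$, we have $\mathcal E\phi_t\le-m(t)$ and $Q(\phi_t)\le v(t)$.*

*Proof.* We start with the mean. By [3, Proposition 24], $\mathcal E\|\hat x-t\hat u\|={}_2F_1(-\frac12,\frac{1-d}2;\frac d2;t^2)$. Differentiating and applying Euler's integral gives
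$$-\mathcal E\phi_t=\frac{d-1}d\,t\;{}_2F_1\big(\tfrac12,\tfrac{3-d}2;\tfrac d2+1;t^2\big)=\frac{d-1}d\,\frac{t}{I(d/2)}\int_0^1(1-t^2y^2)^{\frac{d-3}2}(1-y^2)^{\frac{d-1}2}dy,$$
where
$$I(z)=\int_0^1(1-y^2)^{z-1/2}dy=\frac{\sqrt\pi\,\Gamma(z+\frac12)}{2z\,\Gamma(z)}.$$
If $d\le3$, the first factor of the integrand is at least $1$, and the claim follows.

Suppose $d>3$. The function $\sqrt z\,I(z)$ is increasing, since concavity of $\psi=\Gamma'/\Gamma$ gives $\psi(z+\frac12)-\psi(z)\ge\frac12(\psi(z+1)-\psi(z))=\frac1{2z}$. Bernoulli's inequality gives $1-t^2y^2\ge(1-y^2)^{t^2}$. So the integral is at least
$$I\Big(\frac{d+(d-3)t^2}2\Big)\ge\frac{I(d/2)}{\sqrt{1+\theta t^2}},$$
as required.

We turn to $Q$. Write $z=t^2$ and $\beta=\frac{d-1}{d+2}$. For $b=\frac{\alpha-\alpha'}{1-\alpha\alpha'}$ we have $h_\alpha\circ h_t=h_b\circ(h_{\alpha'}\circ h_t)$. Lemmas 3 and 4 therefore give
$$d\,Q(\phi_t)\le1-\beta A,\qquad A=\iint b^2\,d\nu_t(\alpha)\,d\nu_t(\alpha').$$
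Since $1-b^2=(1-\alpha^2)(1-\alpha'^2)/(1-\alpha\alpha')^2$,
$$1-A=\frac{1-z}{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{d\gamma\,d\gamma'}{(1-z\cos\gamma\cos\gamma')^2}=(1-z)\sum_{k\ge0}\frac{2k+1}{16^k}\binom{2k}k^2z^{2k}.$$
The coefficients begin $1,\frac34$, and they decrease because successive ratios are $\frac{(2k+1)(2k+3)}{(2k+2)^2}$. Hence $1-A\le1-z+\frac{3z^2}{4(1+z)}$, that is, $A\ge\frac{z(1+z/4)}{1+z}$. Using $\beta\ge\theta$ and $z\le1$, we obtain
$$1-(1+\theta z)(1-\beta A)\ge\frac z{1+z}\Big[\beta\big(1+\tfrac z4\big)(1+\theta z)-\theta(1+z)\Big]\ge\frac{z^2}{1+z}\Big[\tfrac54\beta-2\theta+\beta\theta\Big].$$
The last bracket equals $\frac5{16}$ for $d=2$ and $\frac{d^2-13d+60}{4d(d+2)}$ for $d\ge3$. It is always at least $\frac1{20}$, because $4d^2-67d+300$ has no real root. Thus $(1+\theta z)\,d\,Q(\phi_t)\le1-z^2/40$. ∎

## 3. Concentration of the geometric median

### 3.1. Strategy

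If $\|\vec\mu\|\ge t$, then $X_t(\hat u)\ge0$ for some $\hat u$. For a fixed $\hat u$, Proposition 5 and (4) bound the probability of this event with the exponent predicted by (1). To obtain the right power of $\tau=t\sqrt N$ in front, we first gain a factor $\tau^{-1}$ in a fixed direction. We then show that allowing all directions costs only $\tau^{d-1}$. The small surplus $t^4/40$ in (4) handles radii close to $1$.

### 3.2. A probabilistic bound in one direction

The next lemma uses the classical method of exponential tilting followed by the Berry–Esseen theorem; compare Talagrand [14].

**Lemma 6.** *Let $f$ be smooth on $[-1,1]$, with $|f|\le1$, $f'\ge\frac14$ and $Q(f)\le v\le1$. Put $\xi_i=f(\langle\hat x_i,\hat u\rangle)-\mathcal Ef$. For $z>0$ and $\zeta=z\sqrt{N/v}$,*
$$\mathcal P\Big(\sum\omega_i\xi_i\ge z\Big)\le C^d\,\zeta^{-1}e^{-\zeta^2/2}.$$

*Proof.* The bound on $f'$ gives $v\ge\operatorname{Var}\xi_i\ge\frac1{16d}$. Let $\lambda_i=Nz\omega_i/v$ and $W=\sum\lambda_i\xi_i$. Then $v\sum\lambda_i^2=\zeta^2$, and the event in question is $W\ge\zeta^2$. Theorem 2 gives $\log\mathcal Ee^{\lambda_i\xi_i}\le v\lambda_i^2/2$. Let $S=\{i:\lambda_i\le128d\}$. For $i\notin S$ we have the better bound $\log\mathcal Ee^{\lambda_i\xi_i}\le2\lambda_i\le v\lambda_i^2/4$.

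If $v\sum_{i\notin S}\lambda_i^2\ge\zeta^2/2$, Markov's inequality gives
$$\mathcal P(W\ge\zeta^2)\le e^{-\zeta^2/2-\zeta^2/8}\le2\zeta^{-1}e^{-\zeta^2/2}.$$

Otherwise $\sum_{i\in S}\lambda_i^2\ge\zeta^2/2$. Let $\widetilde{\mathcal P}$ have density $e^W/\mathcal Ee^W$ with respect to $\mathcal P$. The $\xi_i$ remain independent under $\widetilde{\mathcal P}$. For $i\in S$, the new law of $\xi_i$ has density at least $e^{-256d}$ with respect to the old one, so its variance is at least $e^{-256d}/(16d)$. Thus $\sum_{i\in S}\lambda_i\xi_i$ has standard deviation at least $C^{-d}\zeta$, and each summand lies in an interval of length $256d$.

By the Berry–Esseen theorem, this sum lies in any given unit interval with $\widetilde{\mathcal P}$-probability at most $C^d/\zeta$. Conditioning on the other summands gives the same bound for $W$. Therefore
$$\mathcal P(W\ge\zeta^2)\le\mathcal Ee^W\sum_{j\ge0}e^{-\zeta^2-j}\,\widetilde{\mathcal P}(j\le W-\zeta^2<j+1)\le C^d\zeta^{-1}e^{-\zeta^2/2}.\qquad∎$$

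### 3.3. A bound on the change with direction

**Lemma 7.** *Let $0<t<1$ and $B=(1-t)^{-2}-1$. If $\|\vec\mu\|\ge t$, there are a unit vector $\hat u_0$ and a number $K\ge B$ such that*
$$X_t(\hat u)\ge K\langle\hat u,\hat u_0\rangle-B\qquad\text{for all }\hat u\in S^{d-1}.$$

*Proof.* By convexity, $\operatorname{Ad}$ is nonincreasing along the segment from $\vec0$ to $\vec\mu$. So the maximum $X^*$ of $X_t$ is nonnegative. Let it be attained at $\hat u_0$, and put $s_i=\langle\hat x_i,\hat u_0\rangle$. Since $\hat u_0$ is a critical point,
$$\sum\omega_i\phi_t'(s_i)\hat x_i=G\hat u_0,\qquad G=\sum\omega_is_i\phi_t'(s_i).$$
Convexity of $\phi_t$ now gives $X_t(\hat u)\ge X^*-G(1-\langle\hat u,\hat u_0\rangle)$.

The function $s\phi_t'(s)-\phi_t(s)$ has derivative $s\phi_t''(s)$, so it is largest at an endpoint of $[-1,1]$. By (2), its endpoint values are $B$ and $1-(1+t)^{-2}\le B$. Hence $G\le X^*+B$, and we may take $K=X^*+B$. ∎

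**Lemma 8.** *A cap of angular radius $\gamma\le\pi$ in $S^{d-1}$ has probability at least $(\gamma/\pi)^{d-1}$. For $a\ge0$,*
$$\mathcal Ee^{-a(1-U)}\ge\Big(1+\frac{9a}{d-1}\Big)^{-\frac{d-1}2}.$$
*When $d=3$, the right side may be replaced by $(1+2a)^{-1}$.*

*Proof.* The angle $\Theta=\arccos U$ has density proportional to $\sin^{d-2}$ on $[0,\pi]$. For $q\ge1$, concavity gives $\sin(y/\sqrt q)\ge(\sin y)/\sqrt q$ on this interval. So every $F\ge0$ satisfies
$$\mathcal EF(\Theta)\ge q^{-\frac{d-1}2}\,\mathcal EF(\Theta/\sqrt q).$$
Taking $F$ to be the indicator of $[0,\gamma]$ and $\sqrt q=\pi/\gamma$ proves the first claim.

The density of $\Theta$ is symmetric and unimodal about $\pi/2$, so $\mathcal E\Theta^2\le\pi^2/3$. Take $F(y)=e^{-ay^2/2}$ and $q=1+\frac{\pi^2a}{3(d-1)}$. Since $1-U\le\Theta^2/2$, Jensen's inequality gives
$$\mathcal Ee^{-a(1-U)}\ge\big(qe^{1-1/q}\big)^{-\frac{d-1}2}.$$
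The derivative of $qe^{1-1/q}$ is at most $e$, and $e\pi^2/3<9$, which proves the second claim. For $d=3$ the expectation equals $(1-e^{-2a})/(2a)\ge(1+2a)^{-1}$. ∎

### 3.4. The tail of the geometric median

We will compare our estimates with the elementary lower bound
$$\mathcal P(\chi_d\ge y)=\frac{\int_y^\infty x^{d-1}e^{-x^2/2}dx}{2^{d/2-1}\Gamma(d/2)}\ge\Big(\frac y{\sqrt d}\Big)^{d-2}e^{-y^2/2},\tag{5}$$
which follows from $x^{d-1}\ge y^{d-2}x$ and $\Gamma(d/2)\le(d/2)^{d/2-1}$.

**Theorem 9.** *There is an absolute constant $C$ such that for all $d\ge2$, $n\ge3$, positive edgelengths and $t>0$,*
$$\mathcal P(\|\vec\mu\|\ge t)\le C^d\,\mathcal P\Big(\frac{\sqrt d}{d-1}\,\chi_d\ge t\sqrt N\Big).\tag{6}$$
*For $0<t<1$ we also have*
$$\mathcal P(\|\vec\mu\|\ge t)\le\Big(1+\frac{18Nt^2}{(1-t)^2}\Big)^{\frac{d-1}2}\exp\Big(-\frac{(d-1)^2}{2d}Nt^2\Big),\tag{7}$$
*where $18$ may be replaced by $8$ if $d=3$.*

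*Proof.* Write $m=m(t)$, $v=v(t)$ and $\tau=t\sqrt N$. We prove (7) by the standard device of averaging an exponential over directions. Let $\lambda=(d-1)Nt\sqrt{1+\theta t^2}$, and let $Z$ be the average of $e^{\lambda X_t(\hat u)}$ over $\hat u\in S^{d-1}$. Independence, Theorem 2 and Proposition 5 give
$$\mathcal EZ\le\exp\Big(-\lambda m+\frac{\lambda^2v}{2N}\Big)\le\exp\Big(-\frac{(d-1)^2}{2d}\tau^2\Big).$$
The function $a\mapsto\mathcal Ee^{aU}$ increases on $[0,\infty)$. So if $\|\vec\mu\|\ge t$, Lemma 7 gives $Z\ge\mathcal Ee^{-\lambda B(1-U)}$. Since $B=t(2-t)/(1-t)^2$ and $\sqrt{1+\theta t^2}\le1+t/2$, we have $\lambda B\le2(d-1)\tau^2/(1-t)^2$. Lemma 8 and Markov's inequality prove (7), including the case $d=3$.

For (6), suppose first that $t\le0.99$ and $\tau\ge3$. Then $B\le2\cdot10^4\,t$. Put $\delta=t/\tau^2$, so that $\delta\le m/2$. If $\|\vec\mu\|\ge t$, Lemma 7 shows that $X_t\ge-\delta$ on a cap of angular radius $1/(100\tau)$. Fubini's theorem and Lemma 8 give, for any fixed $\hat u$,
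$$\mathcal P(\|\vec\mu\|\ge t)\le(100\pi\tau)^{d-1}\,\mathcal P(X_t(\hat u)\ge-\delta).$$
By (2) and Proposition 5, we can bound the last probability by Lemma 6 with $f=\phi_t$ and $z=m-\delta$. By (4), $\zeta\ge\frac12m\sqrt{N/v}\ge\tau/3$. Also
$$\frac{\zeta^2}2\ge\frac{Nm^2}{2v}-\frac m{tv}\ge\frac{Nm^2}{2v}-2d.$$
Hence
$$\mathcal P(\|\vec\mu\|\ge t)\le C^d\tau^{d-2}\exp\Big(-\frac{(d-1)^2}{2d}\cdot\frac{Nt^2}{1-t^4/40}\Big).\tag{8}$$

If $0.99<t\le1$ and $\tau\ge4$, apply (8) at radius $0.99$, noting that $0.99^2>1-0.99^4/40$. If $t>1$, the probability is zero. So whenever $\tau\ge4$,
$$\mathcal P(\|\vec\mu\|\ge t)\le C^d\tau^{d-2}\exp\Big(-\frac{(d-1)^2}{2d}\tau^2\Big),$$
and (6) follows from (5). When $\tau<4$, the probability on the right of (6) is at least $\mathcal P(\chi_d\ge4\sqrt d)\ge e^{-8d}$, so (6) holds there as well. ∎

## 4. The distance to closure

Throughout this section we assume $\Omega\le1/2$, so that $D$ is defined.

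### 4.1. A bound connecting $D$ and $\operatorname{Ad}(\vec\mu)$

Bounding $D$ by a multiple of $\|\vec\mu\|$ would lose a constant factor in the exponent, so we use the minimum value of $\operatorname{Ad}$ instead. Define
$$\Lambda(\vec p)=1-\operatorname{Ad}(\vec p),\qquad L=\Big(w_{\max}\frac{\sum w_i^2}{\sum w_i}\Big)^{1/2}.$$
We have $L\le w_{\max}$, and $L=1$ for unit edges.

**Lemma 10.** *If $\vec\mu$ is not one of the $\hat x_i$, then $D^2\le2L^2N\Lambda(\vec\mu)$. Almost surely, $D^2\le2L^2N\big(\Lambda(\vec\mu)+2N^{-1/2}\big)$.*

*Proof.* Since $L^2N=w_{\max}\sum w_i$, every closed polygon $\mathbf y$ gives
$$D^2\le2L^2N\Big(1-\sum\omega_i\langle\hat x_i,\hat y_i\rangle\Big).\tag{9}$$
In the first case, take the geometric median closure of [3], namely $\hat y_i=(\hat x_i-\vec\mu)/\|\hat x_i-\vec\mu\|$. It is closed because $\nabla\operatorname{Ad}(\vec\mu)=\vec0$. Therefore $\sum\omega_i\langle\hat x_i,\hat y_i\rangle=\sum\omega_i\langle\hat x_i-\vec\mu,\hat y_i\rangle=\operatorname{Ad}(\vec\mu)$.

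Now suppose that the $\hat x_i$ are distinct and $\vec\mu=\hat x_j$. The one-sided derivative of $\operatorname{Ad}$ at $\hat x_j$ in the direction $-\hat x_j$ is
$$\omega_j-\sum_{i\ne j}\omega_i\frac{1-\langle\hat x_i,\hat x_j\rangle}{\|\hat x_i-\hat x_j\|}=\omega_j-\tfrac12\operatorname{Ad}(\vec\mu).$$
It is nonnegative, so $\Lambda(\vec\mu)\ge1-2\omega_j\ge1-2N^{-1/2}$. Averaging (9) over any closed $\mathbf y$ and its negative gives $D^2\le2L^2N$, which completes the proof. ∎

For $0<r<1$ we have $\Lambda(r\hat u)=\sum\omega_i\ell_r(\langle\hat x_i,\hat u\rangle)$, where $\ell_r=\int_0^r\phi_t\,dt$. Put $M(r)=\int_0^rm(t)\,dt$, so that $r^2/6\le M(r)\le r^2/2$.

**Lemma 11.** *For $0<r<1$, we have $\mathcal E\ell_r\le-M(r)$ and $Q(\ell_r)\le\frac{2M(r)}{d-1}\big(1-\frac{r^4}{400}\big)$.*

*Proof.* Integrating Proposition 5 gives the first claim. For the second, use the triangle inequality for $\sqrt Q$ and the bound $v\le1/d$:
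$$Q(\ell_r)\le\Big(\int_0^r\sqrt{v(t)}\,dt\Big)^2\le2\int_0^r\sqrt{v(t)}\,\frac t{\sqrt d}\,dt\le\frac2{d-1}\int_0^rm(t)\Big(1-\frac{t^4}{80}\Big)dt.$$
Since $m$ is increasing, Chebyshev's integral inequality gives $\int_0^rm(t)t^4dt\ge M(r)r^4/5$. ∎

### 4.2. Comparison with the Nakagami distribution

**Theorem 12.** *There is an absolute constant $C$ such that for all $d\ge2$, $n\ge3$, positive edgelengths with $\Omega\le1/2$, and $s>0$,*
$$\mathcal P(D\ge Ls)\le C^d\,\mathcal P\Big(\frac{\chi_d}{\sqrt{d-1}}\ge s\Big).$$

*Proof.* By (5), it suffices to bound the left side by $C^ds^{d-2}e^{-(d-1)s^2/2}$ for $s\ge2$. Split the event $D\ge Ls$ into $A_1$, where $\|\vec\mu\|\le\frac12$, and $A_2$, where $\|\vec\mu\|>\frac12$.

Put $\sigma=\sqrt{s^2/2-1}\ge1$. On $A_1$, Lemma 10 gives $N\Lambda(\vec\mu)\ge s^2/2$. The gradient of $\operatorname{Ad}$ vanishes at $\vec\mu$. For $\|\vec p\|\le\frac34$, its Hessian has norm at most $\sum\omega_i/\|\hat x_i-\vec p\|\le4$. Thus $N\Lambda\ge\sigma^2$ on the ball of radius $1/(4\sqrt N)$ about $\vec\mu$. By Fubini's theorem,
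$$\mathcal P(A_1)\le d\,(4\sqrt N)^d\int_0^1r^{d-1}\,\mathcal P\big(N\Lambda(r\hat u)\ge\sigma^2\big)\,dr.$$
The function $\ell_r/r$ is an average of the $\phi_t$. By (2) and Lemma 11, we may apply Lemma 6 to it with
$$v=\frac{2M(r)}{(d-1)r^2},\qquad z=\frac{\sigma^2/N+M(r)}r.$$
In terms of $y=\sqrt{NM(r)}$, this gives
$$\frac{\zeta^2}2=(d-1)\frac{(\sigma^2+y^2)^2}{4y^2}\ge(d-1)\Big(\sigma^2+\frac{(y-\sigma)^2}4\Big),$$
and in particular $\zeta\ge\sigma$. The bounds on $m$ and $M$ give $r\sqrt N\le\sqrt6\,y$ and $dy/dr\ge\sqrt N/5$. Changing variables, we find
$$\mathcal P(A_1)\le\frac{C^d}{\sigma}e^{-(d-1)\sigma^2}\int_0^\infty y^{d-1}e^{-(d-1)(y-\sigma)^2/4}\,dy\le C^d\sigma^{d-2}e^{-(d-1)\sigma^2},$$
where the last step uses $y\le\sigma e^{|y-\sigma|}$. This bound has the required form.

On $A_2$, let $h=1/(8\sqrt N)$ and consider the open ball of radius $h$ about $(1-h)\vec\mu$. It lies in the shell $\frac14<\|\vec p\|<1$, and within distance $2h$ of $\vec\mu$. Since $\Lambda$ is $1$-Lipschitz, Lemma 10 gives $N\Lambda\ge s^2/2-3\sqrt N$ on this ball. For a fixed $\vec p$ of norm $r$ in the shell, Theorem 2 and Lemma 11 give
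$$\mathcal Ee^{(d-1)N\Lambda(\vec p)}\le e^{-(d-1)NM(r)r^4/400}\le e^{-c(d-1)N},\qquad c=\frac{4^{-6}}{2400}.$$
Fubini's theorem and Markov's inequality now yield
$$\mathcal P(A_2)\le(8\sqrt N)^de^{(d-1)(3\sqrt N-cN-s^2/2)}\le\big(64Ne^{3\sqrt N-cN}\big)^{d-1}e^{-(d-1)s^2/2}.$$
The quantity $64Ne^{3\sqrt N-cN}$ is bounded for $N\ge1$, which completes the proof. ∎

### 4.3. An explicit bound

For explicit constants it is convenient to close the walk by a Möbius transformation, as Kapovich and Millson do [7]. We use the following facts about the conformal barycenter of Douady and Earle [6]; see [4, Section 5] and [5, Proposition 3]. We state them in the Klein model.

If $\Omega<1/2$ and the $\hat x_i$ are distinct, the weighted sum of Busemann functions
$$\Psi(\vec z)=\sum\omega_i\log\frac{1-\langle\hat x_i,\vec z\rangle}{\sqrt{1-\|\vec z\|^2}}$$
has a unique minimizer $\vec b$ in the open unit ball. This point is equivariant under hyperbolic isometries, and $\vec b=\vec0$ exactly when the walk is closed.

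**Proposition 13.** *If $\Omega\le1/2$, then $\mathcal ED^2\le\frac{2d}{d-1}w_{\max}^2$.*

*Proof.* If $\omega_j=1/2$ for some $j$, take $\hat y_j=\hat x_j$ and $\hat y_i=-\hat x_j$ for $i\ne j$. Then $\mathcal ED^2\le2\sum_{i\ne j}w_i^2\le2w_j^2$. So assume $\Omega<1/2$.

Write $\vec b=b\hat u$ with $b\ge0$, and let $\hat y_i=g_b(\hat x_i)$. By equivariance, $\mathbf y$ is closed. With $s_i=\langle\hat x_i,\hat u\rangle$, formula (3) gives
$$1-\langle\hat x_i,\hat y_i\rangle=\big(1-\sqrt{1-b^2}\big)\frac{1-s_i^2}{1-bs_i}\le b^2\,\frac{1-s_i^2}{1-bs_i}=\langle\hat x_i-\hat y_i,\vec b\rangle.$$
Multiply by $2w_{\max}w_i$ and sum. Since $\sum w_i\hat y_i=\vec0$, we get
$$D^2\le2w_{\max}\sum w_i\langle\hat x_i,\vec b\rangle.\tag{10}$$

Each term on the right has nonnegative expectation. To see this, replace $\hat x_j$ by $-\hat x_j$, and let $\vec b'$ be the new barycenter. This adds $2\omega_j\operatorname{artanh}\langle\hat x_j,\vec z\rangle$ to $\Psi$. Comparing the two minimizers shows that $\langle\hat x_j,\vec b'\rangle\le\langle\hat x_j,\vec b\rangle$. The pairs $(-\hat x_j,\vec b')$ and $(\hat x_j,\vec b)$ have the same law, so $2\mathcal E\langle\hat x_j,\vec b\rangle=\mathcal E\langle\hat x_j,\vec b-\vec b'\rangle\ge0$.

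Finally, fix a nonrandom unit vector $\hat e$, and apply the translation $g_a$ with axis $\hat e$ to every $\hat x_i$. Equivariance and a change of variables give, for $|a|<1$,
$$\mathcal E\Big[h_a(\langle\vec b,\hat e\rangle)\prod_iJ_a(\langle\hat x_i,\hat e\rangle)\Big]=\mathcal E\langle\vec b,\hat e\rangle.$$
The $a$-derivative of the integrand is uniformly bounded near $a=0$. Differentiating there gives
$$(d-1)\sum_i\mathcal E\big[\langle\vec b,\hat e\rangle\langle\hat x_i,\hat e\rangle\big]=1-\mathcal E\langle\vec b,\hat e\rangle^2.$$
Summing over an orthonormal basis shows that $\sum_i\mathcal E\langle\hat x_i,\vec b\rangle\le\frac d{d-1}$. Together with (10) and the nonnegativity just proved, this gives the result. ∎

**Theorem 14.** *For all $d\ge2$, $n\ge3$, positive edgelengths with $\Omega\le1/2$, and $s\ge0$,*
$$\mathcal P\bigg(D\ge w_{\max}\Big(\sqrt{\tfrac{2d}{d-1}}+s\Big)\bigg)\le e^{-(d-1)s^2/2}.$$

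*Proof.* The sphere $S^{d-1}$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac2{d-1}\mathcal E\|\nabla f\|^2$ [10, 15]. By tensorization and Herbst's argument [8, Chapter 5], every $1$-Lipschitz function $F$ on the Riemannian product $(S^{d-1})^n$ satisfies $\mathcal P(F\ge\mathcal EF+s)\le e^{-(d-1)s^2/2}$. The function $D/w_{\max}$ is $1$-Lipschitz, and Proposition 13 bounds its mean by $\sqrt{2d/(d-1)}$. ∎

We now turn to Conjecture 20 of [3]. The bounds it concerns are unchanged when all edgelengths are multiplied by a constant, whereas $D$ is not, so some normalization is needed. We take $w_{\max}\le1$, which covers both unit edges and walks of total length one.

**Corollary 15.** *If $d\ge2$, $n\ge3$, $\Omega\le1/2$ and $w_{\max}\le1$, then for every $t>0$,*
$$\mathcal P(D\ge t/c_d)\le2d\,e^{-t^2}.$$
*In particular, under these assumptions all three conclusions of [3, Corollary 19] hold for every $t>0$.*

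*Proof.* Let $a=\sqrt{2d/(d-1)}$ and $s=\max(t/c_d-a,0)$. By Theorem 14, the probability is at most $e^{-(d-1)s^2/2}$. The Cauchy–Schwarz inequality gives
$$t^2\le c_d^2(a+s)^2\le c_d^2\Big(\frac{a^2}{\log2d}+\frac2{d-1}\Big)\Big(\log2d+\frac{d-1}2s^2\Big).$$
We have $c_d\le\frac{17}{20}\cdot\frac{d-1}d$ and $\log2d\ge\log5+1-\frac5{2d}\ge\frac52\cdot\frac{d-1}d$. Hence
$$c_d^2\Big(\frac{a^2}{\log2d}+\frac2{d-1}\Big)\le\Big(\frac{17}{20}\Big)^2\Big(\frac45+\frac12\Big)<1.$$
So $\frac{d-1}2s^2\ge t^2-\log2d$, which proves the inequality.

The first two conclusions of [3, Corollary 19] bound the same probability by $2d\exp(-t^2/(1+\eta))$ for certain $\eta>0$. The third is $\mathcal P(D\ge t)\le6e^{-t^2/4}$ for unit edges in $\mathbb R^3$, and it follows because $c_3=\frac{31}{60}>\frac12$. ∎

## 5. Discussion

We first record the sense in which the two comparisons are sharp.

**Proposition 16.** *Any upper bound for $\mathcal P(\|\vec\mu\|\ge t)$ that depends only on $d$ and $t\sqrt N$ is at least the Nakagami tail in (6). Any upper bound for $\mathcal P(D\ge Ls)$ that depends only on $d$ and $s$ is at least the Nakagami tail in Theorem 12. In neither comparison can $C^d$ be replaced by $e^{o(d)}$.*

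*Proof.* The first two statements follow from (1).

For the third, take $w=(2,1,1)$ and $t=1$ in (6). The triangle inequality shows that $\vec\mu=\hat x_1$, so the left side is $1$. Here $N=\frac83$, and $\mathcal P\big(\chi_d^2\ge\frac{8(d-1)^2}{3d}\big)$ is exponentially small in $d$.

In Theorem 12, take $w=(1,1,1)$ and $s^2=1.05$. Let $\vec p=\frac13\sum\hat x_i$. Every closed $\mathbf y$ satisfies
$$\sum\langle\hat x_i,\hat y_i\rangle=\sum\langle\hat x_i-\vec p,\hat y_i\rangle\le3\sqrt{1-\|\vec p\|^2}.$$
As $d\to\infty$, $\|\vec p\|^2\to\frac13$ in probability. Since $6-2\sqrt6>1.1$, we get $\mathcal P(D\ge s)\to1$, while $\mathcal P(\chi_d^2\ge1.05(d-1))$ is exponentially small. ∎

Theorem 9 also controls angles. By [3, Lemma 11], when $\|\vec\mu\|<1$ the geometric median closure turns each edge by at most $\arcsin\|\vec\mu\|$. So for $0<\gamma<\pi/2$, both (6) and (7) with $t=\sin\gamma$ bound the probability that this closure is undefined or turns some edge by at least $\gamma$.

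We have not tried to optimize $C$, and the value our proofs give is very large. For numerical work one should use (7) and Theorem 14, which have the same leading exponents. The conjectures of [3] on the pushforward measure and on local knotting are not addressed here.
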